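# The Gap Between Strategic and Myopic Cascades at Fixed Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cascade scheduling model, agents on a network choose one at a time between two products, and a scheduler orders them adaptively to promote the less popular one. Each agent prefers that product with probability $p<1/2$, and values its own preference as much as agreement with $\pi>0$ neighbors. Martin, Schoenebeck, and Wellman showed that, for suitably chosen $p$ and $\pi$, optimal adoption by strategic and by myopic agents can differ by nearly 100% in either direction. We study both gaps when the parameters are fixed and only the network varies.

For every $p<1/2$, myopic adoption can exceed strategic adoption by an amount arbitrarily close to 100% if and only if $\pi\ge1$. For every $p<1/2$ and $\pi>0$, the supremum of the opposite gap falls short of 100% by $(p/(1-p))^{\lfloor\pi\rfloor+1}$, up to a factor of 4 in either direction. The networks behind the second result reach full strategic adoption even when the scheduler cannot commit to its schedule.

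## 1. Introduction

People who choose between competing technologies benefit from agreeing with their neighbors, so early decisions can spread through a network. Many models of such cascades take agents to be *myopic*: an agent responds only to decisions that have already been made. A *strategic* agent also forecasts later decisions, including the effect of its own choice on them.

Martin et al. [2014] proved that these two assumptions can give opposite predictions. Their examples select the agents' preferences together with the network, and both of their near-total separations use a product that few agents like. This leaves open whether the disagreement is confined to special populations. Can it be near total when 49% of agents prefer the promoted product? For a given population, how large can it be in each direction?

### 1.1 Approach

We fix the preference probability $p<1/2$ and the preference strength $\pi>0$, and maximize each gap over all graphs.

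To keep strategic adoption low we must defeat every adaptive schedule. We show that, when $\pi\ge1$, a constant number of reliable opponents can hold back an arbitrarily large complete bipartite graph. Sharing these opponents among many copies of the graph makes them very reliable, while using only a small fraction of the agents.

To make strategic adoption high, we attach a constant number of agents to a large clique. They give the scheduler a second chance to start a cascade after a refusal. Strategic agents foresee this and never refuse. Myopic adoption stays within a constant factor of the least value it takes on any graph.

### 1.2 Results of Martin et al. for strategic agents

Martin et al. [2014] use two graph families. On their *council* graphs, for some small $p$ and some $2<\pi<3$, strategic adoption is zero and myopic adoption tends to 100%. On their *cloud* graphs, with $\pi<2$, strategic adoption is 100% and myopic adoption is $O(p)$. The cloud argument assumes that the scheduler can commit to threats. The authors report having checked a version without commitment, but do not present it.

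We borrow several of their ideas. The myopic schedule of Section 5 runs independent trials and then spreads a success, as their council schedule does. The argument of Section 4 is related to their analysis of the star, where one refusal can discourage all later agents. Section 6 uses their device of a cloud whose members follow their own preferences when its hubs disagree. Theorem 7.1 adapts their argument for cliques with $\pi<1$.

### 1.3 Related work

Chierichetti et al. [2012] posed the scheduling problem, building on Arthur [1989]. They showed that every graph has a schedule with myopic adoption of order at least $p^c$, where $c=\lfloor\pi\rfloor+1$. We need the bound $\frac14(p/(1-p))^c$, which for fixed $p$ is larger by a factor exponential in $c$, and we prove it in Section 7. Hajiaghayi et al. [2013] extend the myopic model to heterogeneous agents, and Cao et al. [2013] study negative externalities.

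Backward induction along a bandwagon of adopters goes back to Farrell and Saloner [1985]. Rahn and Schäfer [2015] and Pan [2024] study sequential coordination under complete information. We know of no work that improves the separations of Martin et al.

## 2. Model

We use the model of Martin et al. [2014]. The agents are the vertices of a finite simple graph $G=(V,E)$. We encode the actions $Y$ and $N$ as $+1$ and $-1$. Agent $v$ has a private *type* $t_v$, which is independently $Y$ with probability $p\in(0,1/2)$ and $N$ otherwise. It makes one irrevocable choice $x_v$. It earns $\pi>0$ if $x_v=t_v$, plus 1 for each neighbor that makes the same choice. Throughout,

$$q=1-p,\qquad \rho=p/q,\qquad c=\lfloor\pi\rfloor+1,\qquad \lambda=\sqrt{q/p},\qquad \kappa=2\sqrt{pq}.$$

Thus $c-1\le\pi<c$, $\lambda>1$, and $\mathbb E[\lambda^{t_v}]=\kappa<1$.

A *situation* $\sigma\in\{+1,-1,0\}^V$ records the choices so far, with 0 for an undecided agent. We write $\sigma^{v+}$ and $\sigma^{v-}$ for the situations that follow when an undecided $v$ chooses $Y$ or $N$. A *schedule* $S$ names the next agent in every unfinished situation, so schedules may be adaptive. Agents know $S$ and the current situation, and an indifferent agent chooses its type.

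A myopic agent responds to its *balance*

$$b_v(\sigma)=\sum_{u\in nb(v)}\sigma_u ,$$

where $nb(v)$ is its set of neighbors. Strategic agents maximize expected final utility. Given $S$, backward induction determines their play from every situation, including those off the equilibrium path. Let $\mathbb E_\sigma$ denote expectation over this play. Choosing $Y$ rather than $N$ at $\sigma$ gains $\pi t_v+h_v(\sigma)$ in expectation, where the *pull* on $v$ is

$$h_v(\sigma)=\frac12\sum_{u\in nb(v)}\bigl(\mathbb E_{\sigma^{v+}}[x_u]+\mathbb E_{\sigma^{v-}}[x_u]\bigr).\tag{1}$$

So a strategic agent is *forced to $Y$* if $h_v>\pi$, is *forced to $N$* if $h_v<-\pi$, and otherwise chooses its type. A myopic agent follows the same rule with $b_v$ in place of $h_v$. It is therefore forced exactly when $|b_v|\ge c$.

A situation is a *$Y$-cascade* if all undecided agents go on to choose $Y$ with probability 1. We use two consequences of (1) repeatedly.

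**Lemma 2.1.** *Fix any schedule, and let $v$ be a strategic agent undecided at $\sigma$.*

*(a) Suppose $v$ has degree at most $c+1$. If a neighbor has chosen $Y$, then $v$ is not forced to $N$. If a neighbor has chosen $N$, then $v$ is not forced to $Y$.*

*(b) Suppose $\sigma^{v+}$ is a $Y$-cascade. Then $h_v(\sigma)=b_v(\sigma)+R_v(\sigma)$, where $R_v(\sigma)\ge0$ is the expected number of undecided neighbors of $v$ that choose $Y$ in play from $\sigma^{v-}$.*

*Proof.* A decided neighbor $u$ contributes $\sigma_u$ to (1), and every neighbor contributes a number in $[-1,1]$. In (a) this gives $h_v\ge1-c\ge-\pi$ and $h_v\le c-1\le\pi$, respectively. In (b), an undecided neighbor $u$ contributes $(1+\mathbb E_{\sigma^{v-}}[x_u])/2$, which is its probability of choosing $Y$ from $\sigma^{v-}$. ∎

The *performance* of a schedule is the expected fraction of agents who choose $Y$. Let $\mathrm{myo}(G)$ and $\mathrm{str}(G)$ be the best performance over all schedules with myopic and strategic agents. The two gaps are

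$$\Delta_{\mathrm{myo}}(p,\pi)=\sup_G\,\bigl(\mathrm{myo}(G)-\mathrm{str}(G)\bigr),\qquad \Delta_{\mathrm{str}}(p,\pi)=\sup_G\,\bigl(\mathrm{str}(G)-\mathrm{myo}(G)\bigr).$$

The definition of $\mathrm{str}(G)$ lets the scheduler commit. A scheduler who cannot commit uses a *subgame-optimal* schedule $S$: in no situation would it do better by naming another agent and following $S$ afterward. Such schedules exist by backward induction.

## 3. Roadmap of Results

Our main result covers every choice of the parameters.

**Theorem 3.1.** *Let $0<p<1/2$ and $\pi>0$.*

*(a) If $\pi\ge1$, then $\Delta_{\mathrm{myo}}(p,\pi)=1$. If $\pi<1$, then $\Delta_{\mathrm{myo}}(p,\pi)\le1-p$.*

*(b) $\frac14\rho^c\le 1-\Delta_{\mathrm{str}}(p,\pi)\le4\rho^c$.*

By (b), the strategic advantage is bounded away from 100% at any fixed parameters, and it approaches 100% exactly when $\rho^c\to0$. In particular, for every fixed $p<1/2$, both gaps are near total once $\pi$ is large.

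The proof is organized as follows.

- Section 4 analyzes the complete bipartite graph that serves as our building block.
- Section 5 proves the first half of (a) in Theorem 5.1. It also shows that strategic performance can be made exactly zero when $p<1/3$ and $\pi\ge1+p$. One lemma for this refinement is proved in the appendix.
- Section 6 proves the upper bound in (b) in Theorem 6.1, without using commitment.
- Section 7 gives two performance guarantees for arbitrary graphs. They yield the second half of (a) and the lower bound in (b).

## 4. Biclique Analysis

In this section $\pi\ge1$. A *group* is a complete bipartite graph with $2c$ *anchors* on one side and $n$ *followers* on the other. It lies in a larger graph that contains $3c+1$ further agents called *pins*. Every anchor is adjacent to every pin, and no other edge leaves the group.

### 4.1 An example

We begin informally. Let $\pi=1$, so there are four anchors and seven pins, and suppose the pins are certain to choose $N$. Since $n$ may be huge, the pins are a negligible part of an anchor's neighborhood. They matter nonetheless. If an anchor's choice of $N$ would make all undecided followers choose $N$, then choosing $Y$ cannot win it more matches among them, and the pins settle the comparison.

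Now suppose a follower chooses $Y$ first. The next group member can cancel that lead by choosing $N$, and does so with probability at least $q$. The first follower therefore expects to disagree with at least $4q>\pi$ anchors, so it prefers $N$. The next subsection makes this argument precise and allows the pins a small chance of failing.

### 4.2 Groups with unreliable pins

Fix a schedule and a group. A *risk bound* is a function $Z$ from situations to $[0,1]$ with three properties:

1. A move by a group member does not change $Z$.
2. $Z$ is a supermartingale under strategic play from every situation.
3. $Z=1$ whenever some pin has chosen $Y$.

By properties 2 and 3, play from $\sigma$ ends with some pin at $Y$ with probability at most $Z(\sigma)$.

**Lemma 4.1.** *Let $\pi\ge1$ and $C=\max\{n+6c+2,\ 4c/(c-\pi)\}$. If a risk bound has initial value $Z_0$, then with strategic agents the probability that some group member chooses $Y$ is at most $C^{\,n+2c}Z_0$.*

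The constant $C$ does not depend on the schedule or on the rest of the graph.

*Proof.* Let $s(\sigma)$ be the sum of $\sigma_v$ over the group. A situation in which no anchor has chosen $Y$ is *safe* if $s\le0$ and *critical* if $s=1$. Let $k$ be the number of group members undecided at $\sigma$, and let $F(\sigma)$ be the probability that at least one of them chooses $Y$. We claim that

$$F(\sigma)\le C^kZ(\sigma)\ \text{ if $\sigma$ is safe},\qquad F(\sigma)\le p+C^kZ(\sigma)\ \text{ if $\sigma$ is critical}.\tag{2}$$

The initial situation is safe, so (2) implies the lemma.

We use induction on the number of undecided agents in the whole graph. If $k=0$, then $F=0$. Otherwise let $v$ be the scheduled agent. If $v$ is outside the group, its move changes neither $k$ nor whether the situation is safe or critical. Then (2) follows from the induction hypothesis and property 2.

Let $v$ be in the group. We may assume $C^kZ(\sigma)<1$. Put $\delta=C^{k-1}Z(\sigma)$, so that $Z(\sigma)\le\delta<1/C$. The situation $\sigma^{v-}$ is safe, and hence $F(\sigma^{v-})\le\delta$.

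*Case 1: $v$ is an anchor.* At most $2c-1$ anchors have decided, so the decided followers contribute at most $s+2c-1\le2c$ to (1). Each undecided follower contributes at most $\frac12(1+(2\delta-1))=\delta$. Each pin contributes at most $2\delta-1$, because $Z\le\delta$ in both branches. Therefore

$$h_v\le2c+n\delta+(3c+1)(2\delta-1)=-c-1+(n+6c+2)\delta<-c<-\pi.$$

So $v$ chooses $N$, and $F(\sigma)\le\delta$.

In the remaining cases $v$ is a follower. Its neighbors are the anchors, none of which has chosen $Y$, so

$$h_v\le2c\,\bigl(F(\sigma^{v+})+F(\sigma^{v-})-1\bigr).$$

*Case 2: $v$ is a follower and $\sigma$ is critical.* Then $h_v\le2c\delta<1\le\pi$. So $v$ chooses $Y$ with probability at most $p$, and $F(\sigma)\le p+\delta$.

*Case 3: $v$ is a follower and $\sigma$ is safe.* Now $\sigma^{v+}$ is safe or critical, so $F(\sigma^{v+})\le p+\delta$. Since $q>1/2$,

$$h_v\le-2cq+4c\delta<-c+(c-\pi)=-\pi.$$

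So $v$ chooses $N$, and $F(\sigma)\le\delta$.

As $\delta\le C^kZ(\sigma)$, each case gives (2). ∎

## 5. Myopic Outperforms Strategic

We now obtain a near-total gap for every $p<1/2$ and every $\pi\ge1$.

A *federation graph* has $M$ disjoint groups, each with $n\ge c$ followers, which all share the same $3c+1$ pins. Each pin also has $\beta M$ leaves of its own. Here $\beta$ is a positive integer, depending only on $p$ and $c$, such that $\lambda^{2c}\kappa^\beta\le1/2$. Put $B=2c+(3c+1)(1+\beta)$. The graph has $Mn$ followers and at most $MB$ other agents.

**Theorem 5.1.** *For every $0<p<1/2$, $\pi\ge1$, and $\epsilon>0$, some federation graph $G$ has $\mathrm{myo}(G)\ge1-\epsilon$ and $\mathrm{str}(G)\le\epsilon$.*

The theorem follows from Lemmas 5.2 and 5.3 by choosing first $n$ and then $M$ large enough.

### Near 100% Myopic Performance

We use the following schedule.

1. Schedule $c$ followers from each group. Call a group *lucky* if all $c$ choose $Y$.
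2. Schedule the anchors of the lucky groups.
3. Schedule the pins.
4. Schedule the remaining anchors, and then the remaining followers.
5. Schedule everyone else.

**Lemma 5.2.** *With probability at least $1-(1-p^c)^M$, this schedule makes at least $M(n-c)$ myopic agents choose $Y$. Hence*

$$\mathrm{myo}(G)\ge\bigl(1-(1-p^c)^M\bigr)\frac{n-c}{n+B}.$$

*Proof.* The agents of Step 1 have balance 0 and choose their types. So the groups are lucky independently, each with probability $p^c$. Suppose at least one is lucky. The anchors in Step 2 have balance $c$ and choose $Y$. Each pin then has balance at least $2c$ and chooses $Y$. Each remaining anchor has balance at least $(3c+1)-c$ and chooses $Y$. Finally, each remaining follower has balance $2c$ and chooses $Y$. ∎

### Near 0% Strategic Performance

A strategic pin foresees that most of its leaves will choose $N$. Its chance of choosing $Y$ is exponentially small in $M$, while Lemma 4.1 magnifies that chance by a factor independent of $M$.

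**Lemma 5.3.** *For $\pi\ge1$, a federation graph satisfies*

$$\mathrm{str}(G)\le \frac Bn+C^{\,n+2c}(3c+1)\lambda^\pi\,2^{-M}.$$

*Proof.* Fix any schedule. A leaf has $|h_v|\le1\le\pi$, so it chooses its type in every situation. For a pin $w$, let $d_w$ be the sum of the choices of its decided leaves, and let $r_w$ be the number of its undecided leaves. Set $Z=1$ if some pin has chosen $Y$, and otherwise set

$$Z=\min\Bigl\{1,\ \sum_{\text{pins }w}\lambda^{\,d_w+2cM+\pi}\,\kappa^{\,r_w}\Bigr\}.$$

We check that $Z$ is a risk bound for every group. Properties 1 and 3 are immediate, and property 2 needs checking only when $Z<1$.

A move by a leaf multiplies one term of the sum by $\lambda^{t_v}/\kappa$, which has mean 1. Truncation at 1 can only lower the expectation.

Suppose a pin $w$ moves. Its term is less than 1, and Jensen's inequality gives $\kappa\ge\lambda^{p-q}$. Thus $d_w+2cM+\pi+(p-q)r_w<0$. The neighbors of $w$ are its leaves and the $2cM$ anchors, so

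$$h_w\le2cM+d_w+(p-q)r_w<-\pi.$$

The pin chooses $N$, and $Z$ is unchanged. No other move affects $Z$.

The initial value satisfies $Z_0\le(3c+1)\lambda^\pi(\lambda^{2c}\kappa^\beta)^M\le(3c+1)\lambda^\pi2^{-M}$. By Lemma 4.1, each follower chooses $Y$ with probability at most $C^{\,n+2c}Z_0$. The other agents make up at most a $B/n$ fraction of the graph. ∎

### Exactly 0% Strategic Performance

Some leaves of a federation graph choose $Y$, whereas the council graph has no strategic adopters at all. We recover this stronger property on an explicit range of parameters.

**Theorem 5.4.** *For every $0<p<1/3$, $\pi\ge1+p$, and $\epsilon>0$, some graph $G$ has $\mathrm{myo}(G)\ge1-\epsilon$ and $\mathrm{str}(G)=0$.*

We replace the leaves using the following lemma, proved in Appendix A.

**Lemma 5.5.** *Let $0<p<1/3$, $\pi\ge1+p$, and $D\ge0$. There is a graph, called a lock, with a distinguished vertex and the following property. Place the lock in any larger graph so that at most $D$ edges leave it, all at the distinguished vertex. Then, under any schedule and from any situation in which no lock agent has chosen $Y$, strategic play never has a lock agent choose $Y$.*

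*Proof of Theorem 5.4.* Take $M$ groups with common pins and no leaves. Make each pin the distinguished vertex of its own lock, with $D=2cM$. Let $Z=1$ if some lock agent has chosen $Y$, and $Z=0$ otherwise. By Lemma 5.5, this is a risk bound under every schedule, and $Z_0=0$. By Lemmas 4.1 and 5.5, no strategic agent chooses $Y$.

The first statement of Lemma 5.2 still holds, because the lock agents other than the pins wait until Step 5. The size of the locks does not depend on $n$. Choosing first $M$ and then $n$ large gives $\mathrm{myo}(G)\ge1-\epsilon$. ∎

## 6. Strategic Outperforms Myopic

In this section $\pi>0$ is arbitrary. A *relay graph* has four parts:

- an independent set $T$ of $c$ *starters*;
- a clique $K$ of size $n$;
- an independent set $H$ of $c+1$ *hubs*;
- an independent set $W$ of size $L$, the *cloud*.

We add all edges between $T$ and $K$, between $K$ and $H$, and between $H$ and $W$. We fix $L$ with $pL>\pi$, and require $pn>L+2c+1+\pi$.

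**Theorem 6.1.** *Let $0<p<1/2$ and $\pi>0$. For all large enough $n$, the relay graph $G$ has $\mathrm{str}(G)=1$ and $\mathrm{myo}(G)\le4\rho^c$. Moreover, every subgame-optimal schedule has strategic performance 1.*

The two halves are Lemmas 6.2 and 6.3.

### 100% Strategic Performance

If all starters choose $Y$, the clique follows. If one refuses, the scheduler can turn to the hubs, which start a cascade with probability $p$. A starter has $n$ neighbors in the clique, so this risk outweighs its own preference. The threat is credible because it also serves the scheduler.

**Lemma 6.2.** *Under every subgame-optimal schedule on a relay graph, all strategic agents choose $Y$.*

*Proof.* Fix such a schedule, and suppose that $\sigma^{v+}$ is a $Y$-cascade. The schedule does at least as well at $\sigma$ as it would by naming $v$. This has two consequences.

- **(A)** If $h_v(\sigma)>\pi$, then $\sigma$ is a $Y$-cascade.
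- **(B)** If $h_v(\sigma)\ge-\pi$, then in expectation at least a $p$ fraction of the agents undecided at $\sigma$ choose $Y$.

We apply them in four steps, each time computing $h_v$ by Lemma 2.1(b).

*Step 1. Suppose no agent outside $T$ has chosen $N$, and the choices in $T\cup K\cup H$ sum to at least $c$. Then $\sigma$ is a $Y$-cascade.*

Use induction on the number of undecided agents. Any undecided member of $K$ has balance at least $c$. If there is none, any undecided starter or hub has balance at least $n\ge c$. If there is none of those either, any undecided cloud agent has balance $c+1$. So, unless the game is over, some undecided $v$ has $b_v\ge c$. By induction $\sigma^{v+}$ is a $Y$-cascade. Thus $h_v\ge c>\pi$, and (A) applies.

*Step 2. Suppose all of $K\cup W$ is undecided, the choices in $T$ sum to at least $-1$, some hub has chosen $Y$, and no hub has chosen $N$. Then $\sigma$ is a $Y$-cascade.*

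Use induction on the number of undecided hubs. If there are none, Step 1 applies. Otherwise let $v$ be an undecided hub, so that $\sigma^{v+}$ is a $Y$-cascade by induction. Every cloud agent has degree $c+1$ and a neighbor that has chosen $Y$. By Lemma 2.1(a), it chooses $Y$ with probability at least $p$ in play from $\sigma^{v-}$. Since $b_v=0$, we get $h_v\ge pL>\pi$, and (A) applies.

*Step 3. Suppose only starters have decided, and their choices sum to at least $-1$. Then the expected number of members of $K$ who choose $Y$ exceeds $\pi$.*

Let $v$ be a hub. By Step 2, $\sigma^{v+}$ is a $Y$-cascade, so $h_v\ge b_v=0$. By (B), at least $pn$ undecided agents choose $Y$ in expectation. Only $L+2c+1$ agents lie outside $K$, and $pn-(L+2c+1)>\pi$.

*Step 4. Suppose only starters have decided, and none has chosen $N$. Then $\sigma$ is a $Y$-cascade.*

Use induction on the number of undecided starters. If there are none, Step 1 applies. Otherwise let $v$ be an undecided starter. By induction $\sigma^{v+}$ is a $Y$-cascade. Step 3 applies to $\sigma^{v-}$ and gives $R_v>\pi$. Since $b_v=0$, (A) applies.

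The initial situation satisfies the hypothesis of Step 4. ∎

### Near-Minimal Myopic Performance

The graph has only four parts, so a scheduler of myopic agents has only four random walks with which to force a first adoption.

**Lemma 6.3.** *For fixed $p$, $\pi$, and $L$, the relay graph has $\mathrm{myo}(G)\le3\rho^c+p^c+O(1/n)$. This is less than $4\rho^c$ for large $n$.*

*Proof.* Fix any schedule. The balance of an undecided agent in $T$, $K$, $H$, or $W$ is the sum of the choices made so far in

$$K,\qquad T\cup K\cup H,\qquad K\cup W,\qquad\text{or}\qquad H,$$

respectively. For each of these four sets, list the types of its members in the order in which they are scheduled. An agent is selected without knowledge of its type. So the partial sums of each list form a random walk that steps up with probability $p$ and down with probability $q$.

Let $\mathcal E$ be the event that some agent is forced to $Y$. Before this first happens, every decided agent has $x_u\le t_u$. Hence $\mathcal E$ implies that one of the four walks reaches $c$. For such a walk $X_i$, the process $\rho^{-X_i}$ is a martingale, so the walk reaches $c$ with probability at most $\rho^c$. The walk for $H$ has only $c+1$ steps, and reaches $c$ only if its first $c$ steps are up. Therefore $\Pr[\mathcal E]\le3\rho^c+p^c$.

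Now let $X_i$ be the walk for $K$. If the $(i+1)$st member of $K$ chooses $Y$, its balance is at least $1-c$. Outside $\mathcal E$, this implies $X_i\ge(1-c)-(2c+1)=-3c$. Markov's inequality gives $\Pr[X_i\ge-3c]\le\lambda^{3c}\kappa^i$. So outcomes outside $\mathcal E$ contribute at most

$$L+2c+1+\frac{\lambda^{3c}}{1-\kappa}$$

to the expected number of adopters. This bound depends neither on $n$ nor on the schedule, which proves the first claim. The second holds because $p<\rho$. ∎

## 7. Results for Arbitrary Graphs

We finish the proof of Theorem 3.1 by showing what a scheduler can achieve on every graph.

### Strategic Agents with Weak Preferences

The condition $\pi\ge1$ in Theorem 5.1 cannot be relaxed.

**Theorem 7.1.** *If $\pi<1$, then $\mathrm{str}(G)\ge p$ for every graph $G$. Hence $\Delta_{\mathrm{myo}}(p,\pi)\le1-p$.*

*Proof.* Under a fixed order, different components do not interact, so we may assume $G$ is connected. Use a fixed order in which every agent but the first has an earlier neighbor.

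We claim that if the first $i\ge1$ agents have chosen $Y$, the situation is a $Y$-cascade. This is trivial for $i=|V|$. If it holds for $i+1$, Lemma 2.1(b) gives agent $i+1$ a pull of at least $1>\pi$, so it holds for $i$.

By the same lemma, the first agent has nonnegative pull. With probability $p$ it has type $Y$, and then everyone chooses $Y$. ∎

### Myopic Agents

The relay graph has the lowest possible myopic performance, up to an absolute constant factor. The proof carries the gambler's ruin calculation for the clique over to a single vertex of an arbitrary graph. Giving priority to agents who are forced to $Y$ is an idea of Chierichetti et al. [2012].

**Theorem 7.2.** *For every $0<p<1/2$, $\pi>0$, and graph $G$,*

$$\mathrm{myo}(G)\ge\frac{q\,\rho^c}{1+\rho^c}\ge\frac{\rho^c}4.$$

*Hence $1-\Delta_{\mathrm{str}}(p,\pi)\ge\rho^c/4$.*

*Proof.* At each step, schedule an agent with balance at least $c$ if there is one. Failing that, schedule an agent with balance greater than $-c$ if there is one. Otherwise schedule anyone.

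Fix an agent $v$, and stop as soon as $|b_v|=c$ or $v$ is selected. Let $\alpha$ be the probability of stopping with $b_v=c$, and let $\alpha'$ be the probability of stopping with $|b_v|<c$.

In the first case, only agents forced to $Y$ are scheduled until $v$ is, so $v$ chooses $Y$. In the second case $v$ chooses its type. Hence $\Pr[x_v=Y]\ge\alpha+p\alpha'$.

Before we stop, $v$ is undecided and has balance greater than $-c$. So the scheduled agent is not forced to $N$, and it chooses $Y$ with probability at least $p$. Since $p/\rho+q\rho=1$, the stopped process $\rho^{-b_v}$ is a submartingale. Optional stopping gives

$$1\le\alpha\rho^{-c}+\alpha'\rho^{1-c}+(1-\alpha-\alpha')\rho^c.$$

Using $\rho^{1-c}-\rho^c\le\rho(\rho^{-c}-\rho^c)$, we obtain

$$\alpha+\rho\alpha'\ge\frac{1-\rho^c}{\rho^{-c}-\rho^c}=\frac{\rho^c}{1+\rho^c}.$$

Finally, $\alpha+p\alpha'\ge q(\alpha+\rho\alpha')$. Averaging over $v$ completes the proof. ∎

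## 8. Conclusion

The disagreement between myopic and strategic cascades does not depend on the promoted product being rarely preferred. For every $p<1/2$, foresight can eliminate almost all adoption exactly when an agent's own preference is worth at least one neighbor. For all parameters, foresight can also produce full adoption on a graph whose myopic performance is within a constant factor of the worst possible.

Three questions remain. We have not determined $\Delta_{\mathrm{myo}}$ for $\pi<1$, where we show only that it is at most $1-p$. Our bounds on $1-\Delta_{\mathrm{str}}$ differ by a factor of 16. Finally, we do not know the full range of parameters for which strategic performance can be exactly zero.

## A. Lock Appendix

*Proof of Lemma 5.5.* Set

$$(g,j)=\begin{cases}(1,1)&\text{if }1+p\le\pi<1+q,\\(1,2)&\text{if }1+q\le\pi\le2,\\(c-2,\,3)&\text{if }\pi>2.\end{cases}$$

Since $p<1/3$, in each case $g\ge1$ and

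$$g+j\le c+1,\qquad g+pj\le\pi<g+qj,\qquad j-g<\pi.\tag{3}$$

The lock consists of an independent set of $g$ *posts* and $L$ disjoint cliques of size $j+1$, called *cells*. Every post is adjacent to every cell member, and one post is distinguished. We choose $L$ below. Fix the surrounding graph and the schedule.

**The cells drift toward $N$.** A cell member has degree $g+j\le c+1$. By Lemma 2.1(a), once one member of a cell has chosen $N$, no other member is forced to $Y$. The first member of a cell to decide therefore has pull at most $g+pj\le\pi$, so it is not forced to $Y$ either. Both facts hold in every situation.

Give each cell a value as follows.

- If some member has chosen $N$, the value is the sum of the choices in the cell, plus $p-q$ for each undecided member.
- If some member has chosen $Y$ and none has chosen $N$, the value is $j+1$.
- If no member has decided, the value is
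$$\mu=p(j+1)+q\bigl(-1+j(p-q)\bigr)=p-q+j(1-2q^2).$$

Since $q>2/3$ and $j\le3$, we have $\mu<-1/3+j/9\le0$. Put $\gamma=\min\{1,-\mu\}$, and let $m(\sigma)$ be the total value of the cells.

The two facts above show that $m$ is a supermartingale from every situation. Its final value is the sum of the choices of all cell members, and a move by a post does not change it. Hence the pull on a post at $\sigma$ is at most $D+m(\sigma)$.

Only the at most $4L$ moves of cell members change $m$, each by at most 8. By the maximal form of the Azuma–Hoeffding inequality, from any situation the probability that $m$ ever rises by $\gamma L/4$ or more is at most

$$\xi=\exp(-\gamma^2L/8192).$$

By (3), we can choose $L$, depending only on $p$, $\pi$, and $D$, so large that

$$\gamma L/4\ge\max\{16,\ D+c\},\qquad j-g+2g\xi\le\pi,\qquad (g+j)\xi<g+qj-\pi.$$

Posts are then forced to $N$ whenever $m\le-\gamma L/4$. This gives the following statement.

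> $(*)$ Suppose no post has chosen $Y$ at $\sigma$, and $m(\sigma)\le-\gamma L/2$. Then, with probability at least $1-\xi$, the value of $m$ stays below $m(\sigma)+\gamma L/4$ and no post ever chooses $Y$.

**No lock agent chooses $Y$ first.** Let $\sigma$ be a situation in which no lock agent has chosen $Y$. Every cell has value at most $-\gamma$, so $m(\sigma)\le-\gamma L$. We use induction on the number of undecided agents. It suffices to show that the scheduled agent $v$ is forced to $N$ if it belongs to the lock. We have seen this for posts, so let $v$ be a cell member.

By induction, the whole lock chooses $N$ in play from $\sigma^{v-}$. So (1) becomes

$$h_v=-(g+j)+\mathbb E_{\sigma^{v+}}\bigl[\text{number of neighbors of $v$ that choose }Y\bigr].$$

Call a situation $\tau$ *good* if no post has chosen $Y$ and $m(\tau)\le-3\gamma L/4+8$. We have $m(\sigma^{v+})\le-\gamma L+8$. By $(*)$, play from $\sigma^{v+}$ visits only good situations with probability at least $1-\xi$.

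Suppose a cell member $u$ is scheduled at a good situation $\tau$. Both $\tau^{u+}$ and $\tau^{u-}$ have $m\le-3\gamma L/4+16\le-\gamma L/2$, so $(*)$ applies to both. Each post then contributes at most $2\xi-1$ to the pull on $u$. Thus $h_u\le j-g+2g\xi\le\pi$, and $u$ is not forced to $Y$.

It follows that, in play from $\sigma^{v+}$, each post chooses $Y$ with probability at most $\xi$. Each other member of the cell of $v$ does so with probability at most $p+\xi$. Therefore

$$h_v\le-(g+j)+g\xi+j(p+\xi)=-(g+qj)+(g+j)\xi<-\pi,$$

and $v$ is forced to $N$. ∎
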